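# Universal Optimality of Föllmer Processes for Forecasting with Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) showed that the noise of a generative SDE started from a point mass can be tuned after training. When the signal-to-noise ratio is monotone, the tuning with the least path-space Kullback–Leibler (KL) error gives a Föllmer process. That theorem and its later refinements compare SDEs indexed by one scalar function of time. We prove that the Föllmer process is optimal among all causal diffusion samplers of finite sensitivity that reproduce the marginals of the interpolant and respond affinely to point evaluations of the learned drift. These samplers may have memory, hidden variables, several particles, state-dependent matrix noise, and adaptively chosen evaluation points. Optimality holds for each target and each drift estimate separately. It extends to limits of numerical schemes, and it characterizes the Föllmer process. We also remove the monotonicity hypothesis: when it fails, a non-Markovian Föllmer process is optimal and strictly improves on the best scalar tuning.

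## 1. Introduction

A probabilistic forecast is a sample from the law of a future state $x_1$ given the current state $x_0$. Chen et al. (2024) generate such samples with an SDE that starts at $x_0$ and shares its marginals with a stochastic interpolant. The drift is learned from data, and SDEs with the same marginals react differently to its error. Their Theorem 3.3 identifies the best choice of a scalar diffusion coefficient $g_s$. If the signal-to-noise ratio is nondecreasing, the coefficient that minimizes the KL divergence between the exact and learned path measures yields a Föllmer process.

A sampler has much more freedom than the choice of $g_s$. It can precondition the noise, add momentum, revisit earlier noise levels, or let particles exchange information. Could such a design be less sensitive than the Föllmer process, at least for some target and some estimation error? The known proof minimizes an explicit function of $g_s$ and gives no information about these designs.

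We show that the answer is no. Our **main contributions** are the following.

- We prove that the Föllmer process has the least path-space KL error among all causal, marginal-preserving diffusion samplers of finite sensitivity, for every measurable drift estimate. For continuous estimates, the bound also holds in the limit for convergent numerical schemes.
- We prove that a sampler attaining the bound must generate the Föllmer process at all times when the signal-to-noise ratio is at its running maximum.
- We treat every schedule. Without monotonicity the scalar optimum of Chen et al. is suboptimal, and we construct an optimal replacement.
- We characterize the cumulative weighted square-loss guarantees available to exact algorithms of any kind, and we extend optimality to samplers that use the drift nonlinearly.

## 2. Related Work

**Optimal diffusion coefficients.** The closest results are those of Chen et al. (2024) and Chen and Vanden-Eijnden (2026). The latter give a rigorous treatment for Gaussian convolutions of compactly supported laws and Lipschitz estimates, and prove schedule invariance of the optimal value. The same scalar optimization appears in Ma et al. (2024), Damsholt et al. (2026), and Wu and Zhang (2026). Larger families of dynamics include the matrix-valued and nonreversible diffusions of Ma et al. (2015) and the predictor–corrector schemes of Song et al. (2021).

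**Terminal error.** Cao et al. (2023), Khelifa et al. (2026), and Giapitzakis et al. (2026) study the error of the final sample, which can be smaller than the path-space error. The last of these also works with posterior averages of test functions, as we do in Appendix A.2. We keep the path-space criterion of Chen et al. (2024).

**Föllmer processes and methods.** The entropy characterization of these processes is due to Föllmer (1986); see Léonard (2014). Our coordinates are those of stochastic localization (Eldan, 2013; Montanari, 2023). Bounding the information gathered by an adaptive procedure through a change of measure is standard in sequential statistics (Lai and Robbins, 1985; Kaufmann et al., 2016). Chatterji et al. (2022) prove related lower bounds for sampling with noisy gradients. From inverse problems we borrow the idea of testing an energy inequality on complex exponentials (Calderón, 1980) and on solutions with localized energy (Gebauer, 2008).

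## 3. Setup and Main Results

### 3.1. Conditional Law and Stochastic Interpolant

Fix $x_0\in\mathbb R^d$ and let $\mu$ be the conditional law of $x_1$.

**Assumption 3.1.** The law $\mu$ has a finite second moment, and its support has nonempty interior.

This includes the positive densities of Chen et al. (2024). We keep their schedules: $\alpha,\beta,\sigma\in C^1([0,1])$, with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=\sigma_1=0$, $\dot\beta>0$ on $(0,1]$, and $\dot\sigma<0$ on $[0,1]$. For a Wiener process $W$ independent of $x_1$, the interpolant and its drift are
$$
I_s=\alpha_sx_0+\beta_sx_1+\sigma_sW_s,\qquad
b_s(x)=\mathbb E[\dot\alpha_sx_0+\dot\beta_sx_1+\dot\sigma_sW_s\mid I_s=x].
$$
We work in the coordinate $z=c_s(x-\alpha_sx_0)$, and set
$$
c_s=\frac{\beta_s}{s\sigma_s^2},\qquad
\lambda_s=\frac{\beta_s^2}{s\sigma_s^2},\qquad
\kappa_s=\dot\beta_s-\frac{\beta_s\dot\sigma_s}{\sigma_s}>0 .
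$$
Here $\lambda_s$ is the signal-to-noise ratio. Let $U_\ell=\ell x_1+B_\ell$, where $B$ is a Wiener process independent of $x_1$. The law of $U_\ell$ is
$$
p_\ell=H(\ell,\cdot)\,\mathsf N(0,\ell\,\mathrm{Id}),\qquad
H(\ell,z)=\int e^{y\cdot z-\ell|y|^2/2}\mu(dy).
$$
In the coordinate $z$, the interpolant has law $p_{\lambda_s}$. The posterior mean of $x_1$ is $m_s(z)=\nabla\log H(\lambda_s,z)$, and eliminating $W_s$ from the definition of $b$ gives
$$
b_s(x)=\dot\alpha_sx_0+\frac{\dot\sigma_s}{\sigma_s}(x-\alpha_sx_0)+\kappa_sm_s(z).\tag{1}
$$
An estimate $\hat b$ of $b$ therefore corresponds, through (1), to a Borel field $f_s(z)$ estimating $m_s(z)$. Its squared error is
$$
L_s=\mathbb E|\hat b_s(I_s)-b_s(I_s)|^2=\kappa_s^2\int|f_s-m_s|^2\,dp_{\lambda_s}.
$$

We fix a horizon $S<1$. Bounds on $[0,1)$ follow by letting $S\uparrow1$. Since $\dot\lambda=2c\kappa-c^2\sigma^2$ is bounded on $(0,S]$, the function $\lambda$ is Lipschitz on $[0,S]$, with $\lambda_0=0$.

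### 3.2. From Tunable Diffusion to General Samplers

With $\gamma_s=c_sg_s$, the learned SDE of Chen et al. (2024) reads
$$
dZ_s=\frac{\dot\lambda_s+\gamma_s^2}{2}f_s(Z_s)\,ds
+\frac{\dot\lambda_s-\gamma_s^2}{2\lambda_s}Z_s\,ds+\gamma_s\,dW_s.\tag{2}
$$
Its path-space KL error is $\frac12\int_0^S(\dot\lambda_s+\gamma_s^2)^2(2\gamma_s\kappa_s)^{-2}L_s\,ds$. Their coefficient $g^{\rm F}$ corresponds to $\gamma^2=|\dot\lambda|$ and gives the value
$$
K^{\rm F}(f)=\frac12\int_0^S(\dot\lambda_s)_+\,\kappa_s^{-2}L_s\,ds.\tag{3}
$$
We retain one feature of (2): the estimate enters through point evaluations accompanied by Brownian noise.

**Definition 3.2.** A *sampler* is a filtered probability space $(\Omega,(\mathcal F_t)_{t\le S},\mathbb Q)$ carrying

- a Wiener process $Y=(Y^1,\dots,Y^J)$, with blocks of arbitrary finite dimensions;
- predictable query times $r_t^j\in(0,t]$, query points $\zeta_t^j\in\mathbb R^d$, gain matrices $G_t^j$, and offsets $o_t^j$;
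- an adapted output $Z_t\in\mathbb R^d$, which defines the forecast $X_t=\alpha_tx_0+Z_t/c_t$.

Running the sampler on $f$ means solving
$$
dY_t^j=a_t^j\,dt+dW_t^j,\qquad a_t^j=o_t^j+G_t^j\,f_{r_t^j}(\zeta_t^j),\tag{4}
$$
in the weak sense given by
$$
d\mathbb P^f=\exp\Big(\sum_j\int_0^S a_t^j\cdot dY_t^j-\frac12\sum_j\int_0^S|a_t^j|^2dt\Big)d\mathbb Q .
$$
We call $f$ *admissible* if $\sum_j\int_0^S|a^j_t|^2dt<\infty$ almost surely and $\mathbb P^f$ has mass one.

The condition $r_t^j\le t$ expresses causality. The filtration may contain any internal state and any further randomness. Assuming that $m$ is admissible, we define the *cost* and the *sensitivity* by
$$
K_s(f)=\frac12\,\mathbb E^m\sum_j\int_0^s\big|G_t^j(f-m)_{r_t^j}(\zeta_t^j)\big|^2dt,\qquad K=K_S,
$$
$$
\Gamma=\mathbb E^m\sum_j\int_0^S\Big(\|G_t^j\|_{\rm HS}^2+\big|G_t^jm_{r_t^j}(\zeta_t^j)\big|^2\Big)dt .
$$
For admissible $f$, Girsanov's theorem gives (see Appendix A.1)
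$$
K_s(f)=D_{\rm KL}\big(\mathbb P^m|_{\mathcal F_s}\,\big\|\,\mathbb P^f|_{\mathcal F_s}\big).\tag{5}
$$
Thus $K$ is the path-space KL error of the full state, hidden variables included. For an SDE in $\mathbb R^d$ with invertible noise, it is exactly the criterion $D_{\rm KL}(X\|\hat X)$ of Chen et al.

The sensitivity is finite if and only if every constant estimate $f\equiv y$ has finite cost. For (2), the gain is $(\dot\lambda+\gamma^2)/(2\gamma)$, and $\Gamma<\infty$ whenever $g$ is continuous and positive on $[0,S]$.

A sampler that only had to be correct for $\mu$ could ignore its input. We therefore require correctness on the nearby probability laws
$$
\mathcal M=\{\mu':\ \tfrac12\le d\mu'/d\mu\le2\}.
$$
We write $H',p',m'$ for the objects associated with $\mu'$.

**Definition 3.3.** A sampler is *exact* at $\mu$ if, for every $\mu'\in\mathcal M$, the field $m'$ is admissible and $Z_s\sim p'_{\lambda_s}$ under $\mathbb P^{m'}$ for all $s\in(0,S]$. A sequence of samplers is *consistent* at $\mu$ if these fields are admissible and, for each $\mu'$ and $s$, the law of $Z_s$ converges weakly to $p'_{\lambda_s}$.

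For example, an Euler–Maruyama scheme is a sampler whose queries and gains are frozen during each step.

### 3.3. KL Optimization and Föllmer Processes

For any schedule, define
$$
X_s^*=\alpha_sx_0+\beta_s\Big(x_1+\frac{B_{\lambda_s}}{\lambda_s}\Big)\quad(0<s<1),\qquad X_0^*=x_0,\quad X_1^*=x_1.\tag{6}
$$
Let $X^{\rm ref}$ be the Gaussian process obtained by taking $x_1\sim\mathsf N(0,\mathrm{Id})$ in (6). The two processes have the same law given their endpoint. By the chain rule, every process $\check X$ with $\check X_1\sim\mu$ satisfies
$$
D_{\rm KL}(\check X\|X^{\rm ref})=D_{\rm KL}(\mu\|\mathsf N(0,\mathrm{Id}))+D_{\rm KL}(\check X\|X^*).
$$
Hence $X^*$ is the *Föllmer process* for this reference, and it is the unique minimizer when the minimum is finite. For nondecreasing $\lambda$ it is the process of Chen et al.

To generate it, introduce
$$
\bar\lambda_s=\max_{r\le s}\lambda_r,\qquad
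R=\{s\in(0,S]:\lambda_s=\bar\lambda_s\},\qquad
w_s=\dot\lambda_s\mathbf 1_R(s)\ge0,
$$
and let $\tau(s)=\min\{r:\lambda_r=\lambda_s\}\le s$. The *Föllmer sampler* is
$$
dV_s=w_sf_s(V_s)\,ds+\sqrt{w_s}\,dW_s,\qquad V_0=0,\qquad Z_s=V_{\tau(s)}.\tag{7}
$$
It advances while the signal-to-noise ratio is at a record value, and otherwise replays its stored path. It needs no retraining, since $f$ is obtained from $\hat b$ through (1).

**Theorem 3.4.** *Let Assumption 3.1 hold, with no monotonicity condition on $\lambda$, and set*
$$
K^*(f)=\frac12\int_0^Sw_s\,\kappa_s^{-2}L_s\,ds .
$$

1. *The sampler (7) is exact, has finite sensitivity, and has cost $K^*$. When $f=m$, its forecast is the Föllmer process (6).*
2. *Every exact sampler with finite sensitivity satisfies*
$$K(f)\ge K^*(f)\qquad\text{for every Borel estimate }f.$$
3. *Every consistent sequence of samplers with bounded sensitivities and costs $K^n$ satisfies $\liminf_nK^n(f)\ge K^*(f)$ for every continuous $f$.*
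4. *If a sampler as in part 2 attains equality for all constant $f$, then under $\mathbb P^m$ the process $(X_s)_{s\in R}$ has the finite-dimensional distributions of $(X_s^*)_{s\in R}$. In particular, for nondecreasing $\lambda$ its forecast is the Föllmer process.*

The proof occupies Appendices A.1–A.5. The competing sampler may be designed with knowledge of both $\mu$ and the error $f-m$.

Data processing gives a lower bound on the cost when $f$ is the posterior mean of another target. Such fields are analytic gradients whose values at different times are linked by a PDE, whereas an estimate is an arbitrary field. To close this gap, we continue the perturbations of $\mu$ analytically to imaginary point masses. These generate plane waves whose energy concentrates at a single noise level as the frequency grows, and superposing them localizes the energy in space.

### 3.4. Arbitrary Algorithms and Nonlinear Feedback

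The lower bound rests on a statement that involves no SDE. Let $\mathcal D=(0,S]\times\mathbb R^d$. For a measure $\nu$ on $\mathcal D$ with values in real positive semidefinite matrices, and a possibly complex field $e$, write
$$
\|e\|_{\nu,s}^2=\int_{(0,s]\times\mathbb R^d}\bar e^{\,T}d\nu\,e,\qquad \|e\|_\nu=\|e\|_{\nu,S}.
$$
We call $\nu$ a *weight* if $\Gamma(\nu):=\operatorname{tr}\nu(\mathcal D)+\|m\|_\nu^2<\infty$. We write $\nu\succeq\nu'$ if $\nu-\nu'$ is positive semidefinite on every Borel set. The Föllmer weight is
$$
\nu^*(ds,dz)=w_s\,ds\,p_{\lambda_s}(dz)\,\mathrm{Id},\qquad\text{so that}\quad K^*(f)=\tfrac12\|f-m\|_{\nu^*}^2 .
$$

**Theorem 3.5.** *Under Assumption 3.1, a weight $\nu$ satisfies*
$$
D_{\rm KL}(p_{\lambda_s}\|p'_{\lambda_s})\le\tfrac12\|m'-m\|_{\nu,s}^2\qquad\text{for all }\mu'\in\mathcal M,\ s\in(0,S]\tag{8}
$$
*if and only if $\nu\succeq\nu^*$.*

See Appendix A.4 for the proof. Consider an exact algorithm of any kind, possibly using derivatives, projections, or Metropolis steps. If its marginal KL error at every time $s$ is guaranteed to be at most $\frac12\|f-m\|_{\nu,s}^2$, then taking $f=m'$ gives (8). Such a guarantee cannot improve on the Föllmer weight at any time, at any location, or in any direction.

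The theorem also applies to ensembles. Suppose a sampler of finite sensitivity outputs $M$ exact forecasts that are independent at each time, for every target in $\mathcal M$. The marginal divergence is then multiplied by $M$, so its weight (defined in (16) below) divided by $M$ satisfies (8). Hence $K\ge MK^*$, however the members share their evaluations.

Finally, replace $o_t^j+G_t^jf$ in (4) by $F_t^j(f)$, where $F_t^j$ is a predictable $C^1$ map with Lipschitz constant $C_t^j$. Fields are still evaluated at $(r_t^j,\zeta_t^j)$. The cost becomes $\frac12\mathbb E^m\sum_j\int_0^S|F_t^j(f)-F_t^j(m)|^2dt$.

**Theorem 3.6.** *Let Assumption 3.1 hold, and consider such a nonlinear sampler that is exact at $\mu$.*

1. *If $\mathbb E^m\sum_j\int_0^S(C_t^j)^2(1+|m|^2)\,dt<\infty$, then every Borel field $e$ satisfies*
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}K(m+\varepsilon e)\ge K^*(m+e).$$
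2. *Suppose that $J=1$, $r_t=t$, $\zeta_t=Z_t$, and $F_t=F(t,Z_t,\cdot)$ maps $\mathbb R^d$ to $\mathbb R^d$, with $F$ deterministic and bounded Lipschitz constants. If the sampler is also exact at every $\mathsf N(a,\mathrm{Id})$, then $K(f)\ge K^*(f)$ for every Borel $f$.*

The proof is in Appendix A.6.

## 4. Illustrations

### 4.1. Matrix Noise and Nonreversible Drift

Let $\mathsf A(s,z)$ be positive definite and $\mathsf C(s,z)$ skew-symmetric. Adding the dynamics of Ma et al. (2015) to the probability flow gives
$$
dZ=\Big[\frac{\dot\lambda}2\Big(f+\frac Z\lambda\Big)+(\mathsf A+\mathsf C)\Big(f-\frac Z\lambda\Big)+\nabla\!\cdot(\mathsf A+\mathsf C)\Big]ds+\sqrt{2\mathsf A}\,dW .
$$
The gain is $G=(2\mathsf A)^{-1/2}(\frac12\dot\lambda\,\mathrm{Id}+\mathsf A+\mathsf C)$. With $\mathsf E=\frac12\dot\lambda\,\mathrm{Id}-\mathsf A+\mathsf C$, expansion yields
$$G^TG=\dot\lambda\,\mathrm{Id}+\tfrac12\mathsf E^T\mathsf A^{-1}\mathsf E.$$
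This confirms Theorem 3.4 in a case where the gain is explicit.

### 4.2. Nonmonotone Schedules

By (3),
$$
K^{\rm F}(f)-K^*(f)=\frac12\int_{(0,S]\setminus R}(\dot\lambda_s)_+\,\kappa_s^{-2}L_s\,ds .
$$
The scalar optimum pays for every upward crossing of a noise level, while (7) pays only for the first. Since $\lambda_s\to\infty$ as $s\to1$, any failure of monotonicity produces a repeated crossing once $S$ is close enough to $1$. An error supported on such a crossing has $K^{\rm F}>0=K^*$. An example is $\sigma_s=1-s$ and $\beta_s=1.01s/(s+0.01)$, for which $\dot\lambda_{0.1}<0$.

### 4.3. Two Hypotheses That Are Needed

**Point evaluations.** For $d\ge2$, run (7) on $f-\frac12(Df-Df^T)z$, where $Df$ is the Jacobian. This leaves every $m'$ unchanged, and it cancels the error $f-m=\mathsf Cz$ for every constant skew-symmetric $\mathsf C$. Part 2 of Theorem 3.4 therefore fails if derivatives are available, although Theorem 3.5 still applies.

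**Intermediate marginals.** Part 2 also fails if only the law at time $S$ is prescribed, even for increasing $\lambda$. Appendix A.7 gives an example.

## 5. Conclusion and Future Work

Reproducing the marginals of the interpolant forces a causal diffusion sampler to rely on the learned drift at least as much as the Föllmer process does, at every time and place. Memory, hidden variables, and adaptive noise cannot lower the path-space error below the Föllmer value. Our results do not rank samplers by their terminal error for a given estimate. Targets whose support has empty interior, and interpolants with non-Gaussian noise, remain to be treated.

## Appendix A. Details on Optimal Samplers

### A.1. The Föllmer Sampler: Proof of Theorem 3.4, Part 1

We first check (5). Put $\Delta_t^j=G_t^j(f-m)_{r_t^j}(\zeta_t^j)$. On $\mathcal F_s$,
$$
\log\frac{d\mathbb P^m}{d\mathbb P^f}=-\sum_j\int_0^s\Delta_t^j\cdot dW_t^j+\frac12\sum_j\int_0^s|\Delta_t^j|^2dt,
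$$
where $W$ is a $\mathbb P^m$-Wiener process. If $K_s(f)<\infty$, the first term has mean zero. Otherwise, stop when the second term reaches $n$, apply data processing, and let $n\to\infty$. The divergence is then infinite too. The same argument covers nonlinear samplers.

The Lipschitz function $\bar\lambda$ is locally constant off $R$, and $\bar\lambda-\lambda$ attains its minimum on $R$. Hence $d\bar\lambda_s=w_s\,ds$.

To realize (7), let $\mathbb Q$ be Wiener measure and take
$$V_s=\int_0^s\sqrt{w_t}\,dY_t,\qquad r_t=t,\qquad\zeta_t=V_t,\qquad G_t=\sqrt{w_t}\,\mathrm{Id},\qquad o_t=0.$$
Under $\mathbb Q$, the process $V$ is a Wiener process run on the clock $\bar\lambda$. By Fubini's theorem, $H(\bar\lambda_s,V_s)$ is a positive martingale of mean one. It tends to $1$ as $s\to0$, by backward martingale convergence and Blumenthal's zero–one law. Since $\lambda=\bar\lambda$ wherever $w>0$, Itô's formula identifies it with the stochastic exponential of $\int\sqrt{w_t}\,m_t(V_t)\cdot dY_t$. So $m$ is admissible, and
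$$
d\mathbb P^m/d\mathbb Q\,\big|_{\mathcal F_s}=H(\bar\lambda_s,V_s).\tag{9}
$$

By the Cameron–Martin formula, $V$ has the law of $(U_{\bar\lambda_s})_s$ under $\mathbb P^m$. As $\bar\lambda_{\tau(s)}=\lambda_s$, the output has the law of $(U_{\lambda_s})_s$, which is (6) in the coordinate $z$. This argument applies to every target, so the sampler is exact. Its cost is $K^*$ by definition, and Jensen's inequality gives $\Gamma\le\bar\lambda_S(d+\mathbb E|x_1|^2)$. ∎

By (9), the likelihood ratio between two targets is a function of $V_s$ alone. Together with (5), this gives
$$
\tfrac12\|m'-m\|_{\nu^*,s}^2=D_{\rm KL}(p_{\lambda_s}\|p'_{\lambda_s})\qquad(s\in R).\tag{10}
$$

### A.2. Perturbations of the Target

Translating the target by $-y_0$ replaces $(r,z)$ by $(r,z-\lambda_ry_0)$ and $m$ by $m-y_0$. This preserves all hypotheses and conclusions. We may therefore assume that the support of $\mu$ contains the ball $B(0,3\delta)$.

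Put $\Lambda=\bar\lambda_S$ and $\mathcal E=(0,\Lambda]\times\mathbb R^d$. A function on $\mathcal E$ is viewed as a function on $\mathcal D$ by evaluating it at $(\lambda_r,z)$.

The mass of the open ball $B(2\delta\theta,\delta)$ is a positive, lower semicontinuous function of the unit vector $\theta$, so it is bounded below. Restricting the integral defining $H$ to this ball, with $\theta=z/|z|$, gives
$$
H(\ell,z)^{-1}\le Ce^{-\delta|z|}\qquad\text{on }\mathcal E.\tag{11}
$$

For $y\in\mathbb C^d$ with $|\operatorname{Re}y|<\delta$, define, using the bilinear dot product,
$$
u^y(\ell,z)=e^{y\cdot z-\ell\,y\cdot y/2}/H(\ell,z).
$$
Let $\mathcal U$ be the real vector space of functions $u^h=\int u^yh(y)\,\mu(dy)$, where $h$ is real, bounded, Borel, and zero outside $B(0,\delta)$. We use the norm
$$
\|u\|_\star=\sup_{\mathcal E}|u|+\sup_{\mathcal E}|\nabla u+u\nabla\log H|.
$$
For $u^y$, the expression in the second supremum is $yu^y$. By (11), the norm is finite on each $u^y$ and on $\mathcal U$. Writing $\nabla u=(\nabla u+um)-um$, we obtain, for every weight,
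$$
\|\nabla u\|_\nu\le\Gamma(\nu)^{1/2}\|u\|_\star.\tag{12}
$$

**Lemma A.1.** *For every $k\in\mathbb R^d$, the function $u^{ik}$ lies in the $\|\cdot\|_\star$-closure of $\mathcal U+i\mathcal U$.*

*Proof.* Each $y$-derivative of $(u^y,yu^y)$ is $u^y$ times a polynomial in $(y,\ell,z)$. By (11), it is bounded on $\mathcal E$, locally uniformly in the tube $|\operatorname{Re}y|<\delta$. So $y\mapsto u^y$ is holomorphic on this tube for the norm $\|\cdot\|_\star$.

For real $y\in B(0,\delta)$, take $h=\mathbf 1_{B(y,\eta)}/\mu(B(y,\eta))$. Then $u^h\to u^y$ as $\eta\to0$. If a continuous complex linear functional $\Phi$ vanishes on $\mathcal U$, the holomorphic function $y\mapsto\Phi(u^y)$ therefore vanishes on a real ball. It then vanishes on the whole tube, and the Hahn–Banach theorem gives the claim. ∎

For $u=u^h\in\mathcal U$, put $\bar h=\int h\,d\mu=\int u(\ell,\cdot)\,dp_\ell$. For small $\varepsilon$, the law $\mu^\varepsilon=(1+\varepsilon(h-\bar h))\mu$ belongs to $\mathcal M$, and
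$$
\frac{dp_\ell^\varepsilon}{dp_\ell}=\frac{H^\varepsilon}{H}=1+\varepsilon(u-\bar h),\qquad
m^\varepsilon-m=\frac{\varepsilon\nabla u}{1+\varepsilon(u-\bar h)}.
$$
Write $\operatorname{Var}_\ell u$ for the variance of $u(\ell,\cdot)$ under $p_\ell$. Since $u$ is bounded,
$$
D_{\rm KL}(p_\ell\|p_\ell^\varepsilon)=\frac{\varepsilon^2}2\operatorname{Var}_\ell u+O(\varepsilon^3),\qquad
\|m^\varepsilon-m\|_{\nu,s}^2=\varepsilon^2(1+O(\varepsilon))\|\nabla u\|_{\nu,s}^2,\tag{13}
$$
with constants independent of $\nu$.

### A.3. Localization in Time and Space

**Proposition A.2.** *Let $\nu_n$ be weights with $\sup_n\Gamma(\nu_n)<\infty$ that converge vaguely on $\mathcal D$ to $\nu$. Suppose that*
$$
\operatorname{Var}_{\lambda_s}u\le\liminf_n\|\nabla u\|_{\nu_n,s}^2\qquad\text{for all }u\in\mathcal U,\ s\in(0,S].\tag{14}
$$
*Then $\nu\succeq\nu^*$.*

*Proof.* **Step 1: complex test functions.** The variance and the squared norm both split over real and imaginary parts, and $\liminf$ is superadditive. So (14) holds on $\mathcal U+i\mathcal U$. By (12) and Lemma A.1, it holds for every finite linear combination of the $u^{ik}$.

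For $\ell\in(0,\Lambda)$, let $s(\ell)=\max\{s:\bar\lambda_s\le\ell\}$. By continuity, $\lambda_{s(\ell)}=\ell$. Moreover, $r\le s(\ell)$ if and only if $\bar\lambda_r\le\ell$.

Fix a unit vector $\xi$, a nonnegative $\varphi\in C_c((0,\Lambda))$ extended by zero, and a finite sum $P(z)=\sum_j\rho_je^{ik_j\cdot z}$ with $\rho_j\in\mathbb C$ and $k_j\in\mathbb R^d$. For large $N$, put
$$
q_j=N\xi+k_j,\qquad u_{\ell,N}=\sum_j\rho_je^{-\ell|q_j|^2/2}u^{iq_j}.
$$
Apply (14) to $u_{\ell,N}$ at time $s(\ell)$, and integrate in $\ell$. Fatou's lemma gives
$$
\int\varphi(\ell)\operatorname{Var}_\ell u_{\ell,N}\,d\ell\le\liminf_n\int\varphi(\ell)\|\nabla u_{\ell,N}\|_{\nu_n,s(\ell)}^2\,d\ell.\tag{15}
$$

**Step 2: the left side of (15).** We have $u_{\ell,N}(\ell,z)=e^{iN\xi\cdot z}P(z)/H(\ell,z)$. Its mean under $p_\ell$ is $\sum_j\rho_je^{-\ell|q_j|^2/2}$, which tends to zero uniformly on the support of $\varphi$. As $N\to\infty$, the left side therefore converges to
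$$
\int\varphi(\ell)\int\frac{|P|^2}{H^2}\,dp_\ell\,d\ell=\int_{\mathcal D}\varphi(\lambda_r)\frac{|P|^2}{H^2}\,d(\xi^T\nu^*\xi).
$$
The equality is the substitution $\ell=\bar\lambda_r$.

**Step 3: the right side of (15).** For $r\le s(\ell)$, put $t=\ell-\lambda_r\ge0$. Then
$$
\nabla u_{\ell,N}(\lambda_r,z)=H^{-1}\sum_j\rho_j(iq_j-m)\,e^{iq_j\cdot z-t|q_j|^2/2}.
$$
For large $N$ we have $|q_j|^2\ge\frac34N^2$ and $\big||q_j|^2-N^2\big|\le CN$. By the mean value theorem,
$$
N\big|e^{-t|q_j|^2/2}-e^{-tN^2/2}\big|\le CN^2te^{-3tN^2/8}\le C'e^{-tN^2/4}.
$$
Since $H^{-1}$ is bounded, it follows that
$$
\nabla u_{\ell,N}=iN\xi\,e^{iN\xi\cdot z-tN^2/2}\,\frac PH+e^{-tN^2/4}(v+\theta m),
$$
where the vector $v$ and the scalar $\theta$ are bounded uniformly in $(N,\ell,r,z)$.

We compute the squared norm of each term in the seminorm on the right of (15), integrating in $\ell$ first. For the second term it is at most $C\Gamma(\nu_n)/N^2$. For the first term it equals $\int\psi_N(r)|P|^2H^{-2}\,d(\xi^T\nu_n\xi)$, where
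$$
\psi_N(r)=\int_{\bar\lambda_r}^\infty\varphi(\ell)N^2e^{-(\ell-\lambda_r)N^2}d\ell
=e^{-N^2(\bar\lambda_r-\lambda_r)}\int_0^\infty\varphi\Big(\bar\lambda_r+\frac t{N^2}\Big)e^{-t}dt .
$$
The last integral converges to $\varphi(\bar\lambda_r)$ uniformly in $r$. The first term thus has bounded norm, and the cross term is $O(1/N)$ by Cauchy–Schwarz. Altogether, the integral on the right of (15) equals
$$
\int_{\mathcal D}e^{-N^2(\bar\lambda_r-\lambda_r)}\varphi(\bar\lambda_r)\frac{|P|^2}{H^2}\,d(\xi^T\nu_n\xi)+o(1)\qquad(N\to\infty),
$$
uniformly in $n$.

The integrand is continuous, vanishes for small $r$, and decays in $z$ by (11). It therefore belongs to $C_0(\mathcal D)$. Since the masses are bounded, we may let $n\to\infty$ and replace $\nu_n$ by $\nu$. As $N\to\infty$, the exponential factor decreases to $\mathbf 1_R(r)$. Dominated convergence and Step 2 give
$$
\int_{\mathcal D}\varphi(\lambda_r)|P(z)|^2\,d\vartheta\ge0,\qquad\text{where }\ \vartheta=\mathbf 1_R\,H^{-2}\,\xi^T(\nu-\nu^*)\xi .
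$$

**Step 4: positivity.** The measure $\vartheta$ is finite and signed. Since $P$ is arbitrary, the $z$-marginal of $\varphi(\lambda_r)\vartheta$ has a positive definite Fourier transform. By Bochner's theorem and uniqueness of Fourier transforms, this marginal is nonnegative. Since $\varphi$ is arbitrary, the image of $\vartheta$ under $(r,z)\mapsto(\lambda_r,z)$ is nonnegative on $(0,\Lambda)\times\mathbb R^d$.

The function $\lambda$ is nondecreasing on $R$, so only countably many levels have more than one preimage in $R$. Remove from $R$ the preimages of these levels and of $\Lambda$, and call the remaining Borel set $R'$. The map above is a Borel isomorphism from $R'\times\mathbb R^d$ onto its image, and no other point of $R\times\mathbb R^d$ is sent into that image. Hence $\vartheta\ge0$ on $R'\times\mathbb R^d$.

The measure $\nu^*$ is carried by $R'\times\mathbb R^d$, because the image of $w_r\,dr$ under $\lambda$ is Lebesgue measure. Outside this set, $\nu-\nu^*=\nu\succeq0$. Therefore $\xi^T(\nu-\nu^*)\xi\ge0$ on all of $\mathcal D$, for every $\xi$. ∎

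### A.4. Lower Bounds: Proofs of Theorem 3.5 and of Theorem 3.4, Parts 2 and 3

*Proof of Theorem 3.5.* If (8) holds, apply it to $\mu^\varepsilon$, divide by $\varepsilon^2$, and use (13). This gives (14) for the constant sequence $\nu_n=\nu$, so $\nu\succeq\nu^*$. Conversely, data processing for the Föllmer sampler gives (8) for $\nu^*$, and hence for every larger weight. ∎

To a sampler of finite sensitivity we associate the weight
$$
\nu(A)=\mathbb E^m\sum_j\int_0^S\mathbf 1_A(r_t^j,\zeta_t^j)\,(G_t^j)^TG_t^j\,dt .\tag{16}
$$
Then $\Gamma(\nu)=\Gamma$ and, because $r_t^j\le t$,
$$
K(f)=\tfrac12\|f-m\|_\nu^2,\qquad K_s(f)\le\tfrac12\|f-m\|_{\nu,s}^2.\tag{17}
$$

*Proof of part 2.* Exactness, (5), and data processing give $D_{\rm KL}(p_{\lambda_s}\|p'_{\lambda_s})\le K_s(m')$. By (17), the weight $\nu$ satisfies (8). So $\nu\succeq\nu^*$, and $K(f)\ge K^*(f)$ for every $f$. ∎

*Proof of part 3.* Pass to a subsequence along which $K^n(f)$ tends to its lower limit and the weights $\nu_n$ converge vaguely to some $\nu$. This is possible because their masses are bounded. The KL divergence is jointly lower semicontinuous under weak convergence, so data processing and (17) give
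$$
D_{\rm KL}(p_{\lambda_s}\|p_{\lambda_s}^\varepsilon)\le\liminf_n\tfrac12\|m^\varepsilon-m\|_{\nu_n,s}^2 .
$$
By (13) this implies (14), and hence $\nu\succeq\nu^*$. The field $f-m$ is continuous on $\mathcal D$. For $\chi\in C_c(\mathcal D)$ with $0\le\chi\le1$, we therefore have
$$
\lim_nK^n(f)\ge\tfrac12\|\chi(f-m)\|_\nu^2\ge\tfrac12\|\chi(f-m)\|_{\nu^*}^2 .
$$
Let $\chi\uparrow1$. ∎

### A.5. Uniqueness: Proof of Theorem 3.4, Part 4

Equality for constants means that $\|y-m\|_{\nu-\nu^*}=0$ for all $y\in\mathbb R^d$. Subtracting the case $y=0$ gives $\|y\|_{\nu-\nu^*}=0$. Since $\nu-\nu^*\succeq0$, it follows that $\nu=\nu^*$.

Take $u\in\mathcal U$ and $s\in R$. By (17) and (10),
$$
D_{\rm KL}(p_{\lambda_s}\|p_{\lambda_s}^\varepsilon)\le K_s(m^\varepsilon)\le D_{\rm KL}(p_{\lambda_s}\|p_{\lambda_s}^\varepsilon)<\infty .
$$
Let $\mathcal L_s=d\mathbb P^{m^\varepsilon}/d\mathbb P^m$ on $\mathcal F_s$. Exactness gives
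$$\mathbb E^m[\mathcal L_s\mid Z_s]=1+\varepsilon\big(u(\lambda_s,Z_s)-\bar h\big).$$
The preceding inequalities say that conditional Jensen's inequality for $-\log\mathcal L_s$ is an equality. By strict convexity, $\mathcal L_s$ equals its conditional expectation. Since $\mathcal L$ is a $\mathbb P^m$-martingale, so is $(u(\lambda_s,Z_s))_{s\in R}$.

By Lemma A.1, the same holds for $u^{ik}$. For $s<t$ in $R$, this reads
$$
\mathbb E^m\Big[\frac{e^{ik\cdot Z_t}}{H(\lambda_t,Z_t)}\,\Big|\,\mathcal F_s\Big]
=\frac{e^{ik\cdot Z_s-(\lambda_t-\lambda_s)|k|^2/2}}{H(\lambda_s,Z_s)}.
$$
By uniqueness of Fourier transforms, the conditional law of $Z_t$ given $\mathcal F_s$ is
$$
\frac{H(\lambda_t,\cdot)}{H(\lambda_s,Z_s)}\,\mathsf N\big(Z_s,(\lambda_t-\lambda_s)\mathrm{Id}\big).
$$
These kernels and the marginals $p_{\lambda_s}$ determine the finite-dimensional distributions on $R$. The Föllmer sampler also attains equality, so these distributions are its own. ∎

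### A.6. Nonlinear Feedback: Proof of Theorem 3.6

*Part 1.* Define $\nu$ by (16) with $G_t^j=DF_t^j(m)$. The integrability hypothesis makes it a weight. For $u\in\mathcal U$, we have $|m^\varepsilon-m|\le C|\varepsilon|(1+|m|)$, and $(m^\varepsilon-m)/\varepsilon\to\nabla u$ pointwise. Data processing, (13), and dominated convergence give
$$
\operatorname{Var}_{\lambda_s}u\le\lim_{\varepsilon\to0}2\varepsilon^{-2}K_s(m^\varepsilon)\le\|\nabla u\|_{\nu,s}^2 .
$$
Proposition A.2 yields $\nu\succeq\nu^*$. By Fatou's lemma,
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}K(m+\varepsilon e)\ge\tfrac12\|e\|_\nu^2\ge K^*(m+e).$$

*Part 2.* For the target $\mathsf N(a,\mathrm{Id})$, the posterior mean is $(z+a)/(1+\lambda_s)$, and the hypothesis of part 1 holds. The marginals have positive densities, so $\nu\succeq\nu^*$ means that, for almost every $(s,z)$,
$$
(D_vF)^TD_vF\,(s,z,v)\succeq w_s\,\mathrm{Id}\qquad\text{at }v=\frac{z+a}{1+\lambda_s}.
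$$
Letting $a$ range over a countable dense set and using continuity in $v$, we obtain this inequality for all $v$, at almost every $(s,z)$.

Hadamard's theorem states that a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Where $w_s>0$, the map $F(s,z,\cdot)$ thus has a global inverse with Lipschitz constant at most $w_s^{-1/2}$. Therefore
$$
|F(s,z,v)-F(s,z,v')|^2\ge w_s|v-v'|^2 ,
$$
and this is trivial where $w_s=0$. Take $v=f_s(z)$ and $v'=m_s(z)$ for the original target, and integrate against $ds\,p_{\lambda_s}(dz)$. ∎

### A.7. A Sampler That Is Exact Only at the Final Time

Let $\mu=\mathsf N(0,\mathrm{Id})$, let $\lambda$ be increasing, and fix $0<s_1<s_2<S$. For $\mu'\in\mathcal M$, the ratio $\varrho=(H'/H)(\lambda_{s_1},\cdot)$ takes values in $[\frac12,2]$.

The sampler is idle until $s_1$. In a subsequent time slot of length $\Delta$, it can move its query point at constant speed from $0$ to $z$, with $r=s_1$ and $G=z^T/\sqrt\Delta$. With offset $-Gm$, the increment of $Y$ divided by $\sqrt\Delta$ has law $\mathsf N(\theta,1)$ under $m'$, where
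$$\theta=\log\frac{\varrho(z)}{\varrho(0)}\in[-\log4,\log4].$$
Its sign is a coin with success probability $\Phi(\theta)$, where $\Phi$ is the normal distribution function.

Nacu and Peres (2005) show that, if $\phi$ is real analytic with values in $(0,1)$ on a closed subinterval of $(0,1)$, then a $\phi(q)$-coin can be simulated from independent $q$-coins. The number of tosses has exponential tails, uniformly on that interval. We take $\phi(q)=\frac18e^{\Phi^{-1}(q)}$, which lies in $[\frac1{32},\frac12]$ on the relevant interval.

The sampler proposes $z\sim p_{\lambda_{s_1}}$ and accepts with probability $\varrho(z)/(8\varrho(0))$, repeating until acceptance. The accepted point has law $p'_{\lambda_{s_1}}$. With slots of geometrically decreasing length, the procedure ends before $s_2$ almost surely for every $\mu'\in\mathcal M$, so the resulting laws are equivalent. Each sweep adds at most $|z|^2+|z|^4$ to the integral defining the sensitivity, so the expected total is finite.

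During $[s_2,S]$, the sampler integrates (7) from the accepted point, with $r_t$ running affinely from $s_1$ to $S$. Then $Z_S\sim p'_{\lambda_S}$ for every $\mu'\in\mathcal M$, and no query has $r<s_1$. An error supported before $s_1$ and not almost everywhere zero therefore has $K(f)=0<K^*(f)$.
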